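# The Cover–Hart Constant of Nearest Neighbors with a One-Sided Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLFP classifier measures distances to positive examples with a matrix $M\preceq I$ and keeps the Euclidean distance for negative ones. For $M=I$, the asymptotic nearest neighbor error is at most twice the Bayes risk. We study what replaces the factor 2 for a positive definite $M\ne I$ in $\mathbb R^d$, when the negative class has Hausdorff dimension at least $s\in(0,d)$, ties go to the negatives, and the error is averaged logarithmically over sample sizes. For one neighbor, the optimal factor lies between $\Gamma(M)(1/s-1/d)$ and $1+\Gamma(M)/s$. Here $\Gamma(M)$ is a packing density, equal to $2/\ln(1+\sqrt M)$ on the line. Neither the averaging nor the dimension assumption can be dropped. In particular, for any prescribed regularization schedule, there is a noise-free singular distribution on which the false positive rate of MLFP tends to 1, while the error of the Euclidean rule tends to 0.

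## 1 Introduction and Notations

Let $S$ consist of $m$ independent examples from a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$, and let $(x,y)\sim\mathcal D$ be an independent query. We write $\mathcal D_\pm(A)=\mathbb P[x\in A,\ y=\pm1]$, $\alpha=\mathbb P[y=1]\in(0,1)$ and $\eta(x)=\mathbb P[y=1\mid x]$. The Bayes risk is $R^*=\mathbb E\min(\eta,1-\eta)$. Balls $B(x,r)$ are closed and Euclidean, $\|v\|_M=\sqrt{v^TMv}$, and $\|I-M\|$ is the operator norm.

For an odd $k=2j-1$ and a matrix $0\preceq M\preceq I$, the *one-sided $k$-NN rule* compares:

- the $j$-th smallest value of $\|x-x'\|_M$ over the positives $x'$ of $S$;
- the $j$-th smallest value of $\|x-x'\|$ over the negatives $x'$ of $S$.

It predicts $+1$ when the first is strictly smaller, a missing value being $+\infty$. This is the majority vote with distance ties resolved for the negatives. Our lower bounds do not depend on this convention.

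We denote by $FP_m$ the probability that $y=-1$ and the prediction is $+1$, by $FN_m$ the probability of the opposite error, and by $R_m$ their sum. The *false positive rate* is $FP_m/(1-\alpha)$.

The MLFP algorithm (Viola et al., 2020) learns $M$ by solving

$$\min_{0\preceq M\preceq I}\ \frac1{m^3}\Big((1-\alpha_m)\sum_{y=y'=1,\ y''=-1}\ell_{FN}+\alpha_m\sum_{y=y'=-1,\ y''=1}\ell_{FP}\Big)+\mu\|M-I\|_F^2. \tag{1}$$

The sums run over triplets of $S$, $\alpha_m$ is the fraction of positives in $S$, $\mu>0$, and for a parameter $c\in[0,1]$,

$$\ell_{FN}=[1-c+\|x-x'\|_M^2-\|x-x''\|^2]_+,\qquad \ell_{FP}=[1-c+\|x-x'\|^2-\|x-x''\|_M^2]_+.$$

Viola et al. show that (1) has uniform stability $O(1/(\mu m))$, and use this to state guarantees on both kinds of errors. We ask how good such guarantees can be, relative to the Bayes risk. Two more notions are needed.

- We write $\dim\nu\ge s$ if $\liminf_{r\to0}\ln\nu(B(x,r))/\ln r\ge s$ for $\nu$-almost every $x$. This is the lower Hausdorff dimension of the measure $\nu$.
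- The logarithmic average of the error is $\overline R=\limsup_{N\to\infty}\frac1{\ln N}\sum_{m\le N}R_m/m$, and $\overline{FP}$ is defined likewise. One has $\liminf R_m\le\overline R\le\limsup R_m$.

Let $C_k(M,s)$ be the least constant $C$ such that $\overline R\le CR^*$ whenever $\dim\mathcal D_-\ge s$. Our main result (Theorems 1 and 2) is that, for $0\prec M\preceq I$, $M\neq I$ and $0<s<d$,

$$\Gamma(M)\Big(\frac1s-\frac1d\Big)\ \le\ C_1(M,s)\ \le\ \frac{\Gamma(M)}s+1. \tag{2}$$

The quantity $\Gamma(M)\ge d$ is defined in Section 2.1. Thus $C_1(M,s)$ equals $\Gamma(M)/s$ up to a relative error $s/d$, and a *low* intrinsic dimension makes the worst case worse. The order $1/s$, as $s\to0$, is the same for every odd $k$. Section 3 shows that the averaging and the dimension assumption are both needed, and applies the results to the matrix learned by (1).

**Earlier work.** The factor 2 for the Euclidean rule is due to Cover and Hart (1967), and holds for all distributions by the work of Stone (1977). Hatko (2015) proves that universal consistency survives when a random norm from a bounded family, independent of the sample, is shared by both classes. Reeve and Brown (2018) treat approximate neighbors under regularity assumptions on a manifold. Class-dependent rescaling appears in Barandela et al. (2003) and in Viola et al. (2019), who note that it lowers the false negatives and raises the false positives. We know of no earlier worst-case comparison of a one-sided rule with the Bayes risk.

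We borrow several ideas. Counting online nearest neighbor events by packings goes back to Kulkarni and Posner (1995). The result closest in method to our upper bound is due to Dasgupta and So (2024), who bound the long-run influence of a small set, up to a logarithmic factor, for a shared metric. Lemma 1 is a continuous form of the Caro–Wei type inequality for acyclic subgraphs used by Alon et al. (2017). Positive atoms that capture a diffuse negative class are the mechanism of Preiss's counterexamples in infinite dimension (see Cérou and Guyader, 2006; Collins et al., 2020). With a one-sided metric, this mechanism works on the real line.

## 2 Cover–Hart Guarantees

Throughout this section, $0\prec M\preceq I$ and $\gamma=\sqrt{\lambda_{\min}(M)}$.

### 2.1 Chain Density

Place one positive at the origin and let negatives arrive one at a time. The following definition counts how many of them the one-sided 1-NN rule can misclassify, per unit of logarithmic scale.

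**Definition 1.** A *chain* is a sequence $x_1,\dots,x_n$ of nonzero vectors with $\|x_i-x_l\|>\|x_i\|_M$ for all $l<i$. Let $L(T)$ be the largest length of a chain in the shell $\{\rho e^{-T}<\|x\|_M\le\rho\}$, which does not depend on $\rho>0$. The *chain density* is

$$\Gamma(M)=\lim_{T\to\infty}\frac{L(T)}T=\inf_{T>0}\frac{L(T)}T.$$

To justify the definition, note that a subsequence of a chain is a chain, so $L$ is nondecreasing and subadditive. For a chain in $\{1<\|x\|_M\le e^{1/d}\}$, the balls $B(x_i,1/2)$ are disjoint and lie in $\{\|x\|_M\le e^{1/d}+1/2\}$. Comparing volumes gives

$$L(1/d)\le e\,3^d(\det M)^{-1/2}. \tag{3}$$

Hence $L$ is finite, and Fekete's lemma applies.

**Lemma 1.** *Let $\nu$ be a finite measure, $p\in\mathbb R^d$ and $A=\{x:\rho e^{-T}<\|x-p\|_M\le\rho\}$. Then*

$$\int_A\frac{d\nu(x)}{\nu(B(x,\|x-p\|_M))}\le L(T).$$

*Proof.* We may assume that $p=0$ and that $\nu$ is a probability measure. Draw $x_1,x_2,\dots$ independently from $\nu$. Call $i$ a record if $x_i\in A$ and no earlier point lies in $B(x_i,\|x_i\|_M)$. The records form a chain, so there are at most $L(T)$ of them. Their expected number is

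$$\sum_{i\ge1}\int_A\big(1-\nu(B(x,\|x\|_M))\big)^{i-1}d\nu(x),$$

which is the integral of the statement. ∎

**Lemma 2.** *For $d=1$, $\Gamma(M)=2/\ln(1+\gamma)$. In every dimension,*

$$\max\Big\{\frac d{\sqrt{\det M}},\ \frac{(2/\sqrt3)^d}{\ln2}\Big\}\le\Gamma(M)\le\frac{e\,d\,3^d}{\sqrt{\det M}}.$$

*Proof.* On the line, two points of a chain with the same sign have moduli in a ratio larger than $1+\gamma$. Conversely, for $0<\theta<1/(1+\gamma)$, the points $\pm\theta^l$ listed by decreasing modulus form a chain. This gives the formula.

The upper bound follows from (3). Lemma 1, applied to Lebesgue measure on a large ball, gives $L(T)\ge dT(\det M)^{-1/2}$.

Finally, take a maximal set $V$ of unit vectors with pairwise distances larger than 1. Every unit vector $u$ satisfies $\langle u,v\rangle\ge1/2$ for some $v\in V$, and then the segment $[0,u]$ lies in $B(v/2,\sqrt3/2)$. These balls cover the unit ball, so $|V|\ge(2/\sqrt3)^d$. For $0<\theta<1/2$, the sets $V,\theta V,\dots,\theta^{J-1}V$, in this order, form a chain in a shell of width $J\ln(1/\theta)+O(1)$. Let $J\to\infty$, then $\theta\to1/2$. ∎

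### 2.2 Preliminary Results

We rely on two classical results. Let $x_{(1)},x_{(2)},\dots$ be the training points sorted by Euclidean distance to the query, with ties broken by index. The *standard* $k$-NN rule is the majority vote over the first $k$.

**Proposition 1** (Stone, 1977; Devroye et al., 1996, Lemma 5.4). *For every distribution on $\mathbb R^d$ and every bounded measurable $f$, if $k/m\to0$, then $\frac1k\sum_{i\le k}\mathbb E|f(x_{(i)})-f(x)|\to0$.*

**Proposition 2** (Key renewal theorem; Feller, 1971, Section XI.1). *Let $Z_0=0,Z_1,\dots$ be a random walk whose steps are positive, have finite mean $H$, and are not concentrated on a lattice $t\mathbb Z$. For every compactly supported Riemann integrable $f$,*

$$\sum_{n\ge0}\mathbb Ef(\tau-Z_n)\to\frac1H\int f\qquad(\tau\to\infty).$$

We first deal with the false negatives. Since our tie convention favors the negatives, we have to check that ties are rare.

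**Lemma 3.** *Let $k$ be odd and fixed, and let $\mathcal D_-$ have no atom. For $M=I$, both $\limsup FN_m$ and $\limsup FP_m$ are at most $R^*$. The bound on $FN_m$ also holds for all matrices $M_m\preceq I$, even if they depend on the sample.*

*Proof.* Up to a null set, $\mathbb R^d$ splits into countably many Borel sets $W_i$, each contained in an affine subspace $V_i$, such that the law of $x$ restricted to $W_i$ vanishes on the proper affine subspaces of $V_i$. To see this, remove the atoms, then the lines of positive remaining mass, then the planes, and so on. At each step distinct subspaces overlap in null sets, so only countably many are removed.

By Proposition 1 with $f=\mathbb 1_{W_i}$ and dominated convergence over $i$, the query and its $k+1$ nearest neighbors lie in a common $W_i$ with probability tending to 1. We distinguish two cases.

*Case 1: $V_i$ is a point.* This point carries only positive labels, so our rule with $M=I$ and the standard rule both predict $+1$.

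*Case 2: $\dim V_i\ge1$.* The training points in $W_i$ are almost surely distinct, and the bisector of two of them meets $V_i$ in a proper affine subspace. So the $k+1$ distances are almost surely distinct, and the two rules agree again.

Proposition 1 with $f=\eta$ now gives

$$FN_m\to\mathbb E\big[\eta\,\mathbb P[\mathrm{Bin}(k,1-\eta)\ge j]\big].$$

The function $u\mapsto\mathbb P[\mathrm{Bin}(k,u)\ge j]$ is convex on $[0,1/2]$ and fixes both endpoints, so it is at most $u$ there. Hence the limit is at most $R^*$. The computation for $FP_m$ is symmetric. Replacing $I$ by $M_m\preceq I$ can only turn negative predictions into positive ones, which gives the last claim. ∎

### 2.3 Upper Bound

Let $A=\{\eta>1/2\}$. The two error probabilities of the Bayes classifier are $FP^*=\mathcal D_-(A)$ and $FN^*=\mathcal D_+(A^c)$. The next result assumes nothing about the positive class or the smoothness of $\eta$.

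**Theorem 1.** *Let $0\prec M\preceq I$, let $k$ be odd and fixed, and suppose that $\dim\mathcal D_-\ge s$ with $0<s\le d$. Then*

$$\overline{FP}\le FP^*+\frac{\Gamma(M)}s\,FN^*,\qquad \overline R\le\Big(1+\frac{\Gamma(M)}s\Big)R^*.$$

*The same bounds hold for sample-dependent matrices with $M\preceq M_m\preceq I$.*

*Proof.* A false positive for $M_m\succeq M$ is a false positive for $M$, so it suffices to bound $\overline{FP}$ for the fixed matrix $M$.

Fix $0<t<s$ and $\varepsilon>0$. By the dimension assumption and inner regularity, there are $r_0>0$ and a compact set $G\subset A^c$ with $\mathcal D_-(A^c\setminus G)\le\varepsilon$ and

$$\mathcal D_-(B(x,r))\le r^t\qquad\text{for all }x\in G,\ r\le r_0.$$

Let $\nu$ be the restriction of $\mathcal D_-$ to $G$. A ball that meets $G$ lies in a ball of twice the radius centered in $G$. Therefore $\nu(B(p,r))\le c_0r^t$ for some $c_0$ and all $p$ and $r$.

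Let $G^\delta$ be the set of points within $M$-distance $\delta$ of $G$. Since $G$ is compact, we can choose $\delta>0$ with

$$\mathcal D_+(G^\delta)\le\mathcal D_+(G)+\varepsilon\le FN^*+\varepsilon.$$

With probability tending to 1, a negative query has $j$ training negatives within distance $\delta$. Suppose that such a query $x\in G$ is predicted positive. Then at least $j$ training positives $p$ satisfy $\|x-p\|_M\le\delta$ and have fewer than $j$ negatives in $B(x,\|x-p\|_M)$. Put $q(x,p)=\nu(B(x,\|x-p\|_M))$. Markov's inequality and $\nu\le\mathcal D_-$ give

$$FP_m\le FP^*+\varepsilon+o(1)+\frac mj\int_{G^\delta}\int_{\|x-p\|_M\le\delta}\mathbb P[\mathrm{Bin}(m-1,q(x,p))<j]\,d\nu(x)\,d\mathcal D_+(p). \tag{4}$$

The expected time of the $j$-th success in Bernoulli($q$) trials is $j/q$, so

$$\frac1j\sum_{m\le N}\mathbb P[\mathrm{Bin}(m-1,q)<j]\le\min(N,1/q).$$

Fix $p$. The set $\{\|x-p\|_M\le\delta N^{-1/t}\}$ has $\nu$-mass at most $c_1/N$, where $c_1=c_0(\delta/\gamma)^t$. The rest of the inner domain in (4) is a shell of width $(\ln N)/t$. By Lemma 1,

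$$\int_{\|x-p\|_M\le\delta}\min\big(N,1/q(x,p)\big)\,d\nu(x)\le c_1+L\Big(\frac{\ln N}t\Big).$$

Divide (4) by $m\ln N$, sum over $m\le N$ and let $N\to\infty$. We obtain

$$\overline{FP}\le FP^*+\varepsilon+\frac{\Gamma(M)}t(FN^*+\varepsilon).$$

Letting $\varepsilon\to0$ and $t\to s$ proves the first bound. The second follows from Lemma 3, because $\mathcal D_-$ has no atom, $R^*=FP^*+FN^*$, and $\Gamma(M)/s\ge1$ by Lemma 2. ∎

### 2.4 Lower Bound

To match Theorem 1, we need an i.i.d. sample to reveal a long chain in the right order, around a typical positive and at most scales. We give the successive points of the chain rapidly decreasing masses, which imposes the order. A grid placed at the origin supplies the dimension.

**Definition 2.** An *$(n,\rho)$-configuration* consists of disjoint balls of radius $\rho$ contained in $B(0,1/4)$: a *core* $B(0,\rho)$ and $n$ ordered *satellites*. We require that, for $x$ in satellite $i$ and $p$ in the core, $B(x,\|x-p\|_M)$ meets neither the core nor any satellite $l<i$. The configuration is *isolating* if this ball also avoids the satellites $l>i$.

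**Lemma 4.** *Let $M\ne I$. There is a sequence of configurations with $\rho\to0$ and $n/\ln(1/\rho)\to\Gamma(M)$. There is also a sequence of isolating configurations with $\rho\to0$ and*

$$\frac n{\ln(1/\rho)}\to\Gamma_0(M):=\frac2{\ln(1/(1-\gamma))}.$$

*Proof.* For $x\in B(x_i,\rho)$ and $p\in B(0,\rho)$, we have

$$B(x,\|x-p\|_M)\subset B(x_i,\|x_i\|_M+3\rho).$$

It is therefore enough to find centers $x_i\in B(0,1/8)$ whose distances to the origin and to the earlier centers are at least $\|x_i\|_M+5\rho$. In the isolating case, this is required for all other centers.

Fix $T$ and take a longest chain $(v_i)$ in a shell of width $T$. Let $a_-$ and $a_+$ be its smallest and largest $M$-norms, so that $a_->e^{-T}a_+$. This inequality and the chain inequalities are strict. Since $M\ne I$, the set $\{\|v\|_M<\|v\|\}$ is dense. After a small perturbation and a rescaling, we may thus also assume that $\|v_i\|_M<\|v_i\|\le1/8$. Let $\kappa>0$ be the least of the numbers

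$$a_--e^{-T}a_+,\qquad\|v_i\|-\|v_i\|_M,\qquad\|v_i-v_l\|-\|v_i\|_M\quad(l<i).$$

Put $\theta=e^{-T}/2$ and concatenate the blocks $(\theta^gv_i)_i$ for $g=0,\dots,J-1$. If $x$ is in block $g$ and $x'$ is in an earlier block, then

$$\|x-x'\|-\|x\|_M\ge\|x'\|_M-2\|x\|_M\ge\theta^{g-1}(a_--e^{-T}a_+).$$

So $\rho=\kappa\theta^J/5$ is suitable, with $n=JL(T)$. As $J\to\infty$, the ratio $n/\ln(1/\rho)$ tends to $L(T)/(T+\ln2)$. Now let $T\to\infty$.

For the isolating case, take a unit vector $v$ with $\|v\|_M=\gamma<1$, and $0<\theta<1-\gamma$. The $2J$ centers $\pm\theta^gv/8$, $0\le g<J$, are suitable with $\rho=(1-\gamma-\theta)\theta^J/40$. Let $J\to\infty$, then $\theta\to1-\gamma$. ∎

We also need grids. With $a=1/(3\sqrt d)$, a ball of radius $r$ contains $b^d$ disjoint balls of radius $ar/b$, for every integer $b\ge1$. One obtains them by subdividing a concentric cube of side $r/\sqrt d$.

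**Theorem 2.** *Let $0\prec M\preceq I$, $M\ne I$, $0<s<d$ and $\varepsilon>0$. For each statement below, there is a distribution on the unit ball that satisfies it, has $\dim\mathcal D_-\ge s$ and $R^*>0$, and has labels independent of the features.*

*(a) For $k=1$,* $\ \liminf_m FP_m\ge\big(\Gamma(M)(\frac1s-\frac1d)-\varepsilon\big)R^*$.

*(b) For every fixed odd $k$,* $\ \liminf_m FP_m\ge\big(\frac{\Gamma_0(M)}e(\frac1s-\frac1d)-\varepsilon\big)R^*$.

*Proof.* **The distribution.** Take an $(n,\rho)$-configuration, isolating in case (b). Put $b=\lceil(a\rho)^{-s/(d-s)}\rceil$, so that

$$b^{-d}\le(a\rho/b)^s,\qquad d\ln b\sim\frac{ds}{d-s}\ln\frac1\rho\quad(\rho\to0). \tag{5}$$

The *children* of the unit ball are the $n$ satellites and $b^d$ grid balls of radius $a\rho/b$ inside the core. For a small parameter $0<q\le\rho^s$, give satellite $i$ the probability $q_i=q^i$ in case (a), and $q_i=q$ in case (b). The grid balls share equally the remaining probability $h=1-\sum_iq_i$.

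Repeat this pattern inside each child by translation and scaling. This defines a tree of balls, called *cells*, and a self-similar probability measure $\nu$. Write $\pi_u$ for the mass of the cell $u$.

By (5), the mass of a cell is at most its radius to the power $s$. For $r<1$, consider the cells of radius at most $r$ whose parent has radius larger than $r$. They are disjoint, cover the support, and have radii comparable to $r$. A ball of radius $r$ meets boundedly many of them, so $\nu(B(x,r))=O(r^s)$ and $\dim\nu\ge s$.

Let $x\sim\nu$, and let $y$ be independent of $x$ with $\mathbb P[y=1]=\alpha<1/2$. Then $R^*=\alpha$.

**A renewal estimate.** Along the cells containing a $\nu$-random point, $-\ln\pi_u$ is a random walk. Its mean step $H$ tends to $d\ln b$ as $q\to0$. Two of its steps are $-\ln q$ and $-\ln(hb^{-d})$. Their ratio is continuous in $q$ and tends to infinity as $q\to0$, so it is irrational for arbitrarily small $q$. We use only such values of $q$.

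We claim that, for $0<\beta<\beta'\le1$,

$$\liminf_{m\to\infty}\sum_u\pi_u\Big(\mathbb P[\mathrm{Bin}(m,\beta'\pi_u)\ge j]-\mathbb P[\mathrm{Bin}(m,\beta\pi_u)\ge j]\Big)\ge\frac{\ln(\beta'/\beta)}H. \tag{6}$$

All terms are nonnegative, so we may keep only those with $|\ln(m\pi_u)|\le W$, for a fixed $W$. For these terms, the Poisson approximation shows that the bracket is $\psi(\ln(m\pi_u))+o(1)$ uniformly, where

$$\psi(t)=\mathbb P[\mathrm{Poi}(\beta'e^t)\ge j]-\mathbb P[\mathrm{Poi}(\beta e^t)\ge j].$$

By Proposition 2, the total weight of these terms stays bounded and their sum tends to $H^{-1}\int_{-W}^W\psi$. The function $\psi$ is the difference of two translates of a distribution function, so $\int_{\mathbb R}\psi=\ln(\beta'/\beta)$. Letting $W\to\infty$ proves (6).

**Disjoint error events.** For a cell $u$, let $U_{u,i}$ be the union of its satellites $l\ge i$ in case (a), and its satellite $i$ in case (b). The mass of $U_{u,i}$ is $\beta_i\pi_u$, with $\beta_i=\sum_{l\ge i}q_l$ and $\beta_i=q$ respectively. Let $E_{u,i}$ be the event that:

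- the query lies in satellite $i$ of $u$;
- $U_{u,i}$ contains fewer than $j$ training points;
- the core of $u$ contains at least $j$ training positives.

On this event the prediction is $+1$. Indeed, for every $p$ in that core, $B(x,\|x-p\|_M)$ stays inside $u$ and meets the support only in $U_{u,i}$. It therefore contains fewer than $j$ negatives.

These events are disjoint. If two of them occurred, one cell $u'$ would lie in the satellite $i$ of the other cell $u$. The $j$ positives in the core of $u'$ would then lie in $U_{u,i}$, which is excluded.

*Case (a).* Here $j=1$. The two conditions on the sample have probability

$$(1-\beta_i\pi_u)^m-(1-(\beta_i+\alpha h)\pi_u)^m.$$

This is the bracket in (6) with $\beta=\beta_i$ and $\beta'=\beta_i+\alpha h$. Hence

$$\frac{\liminf FP_m}{R^*}\ge\frac{1-\alpha}{\alpha H}\sum_{i=1}^nq_i\ln\Big(1+\frac{\alpha h}{\beta_i}\Big).$$

As $\alpha\to0$, the right side tends to $(h/H)\sum_iq_i/\beta_i\ge hn(1-q)/H$. As $q\to0$, this last quantity tends to $n/(d\ln b)$. By Lemma 4 and (5), $n/(d\ln b)$ can be made arbitrarily close to $\Gamma(M)(1/s-1/d)$.

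*Case (b).* Take $\alpha=eq$, with $q$ so small that $eh>1$ and $\alpha<1/2$. The two conditions on the sample have probability at least the bracket in (6) with $\beta=q$ and $\beta'=\alpha h$. For every $j$, we get

$$\frac{\liminf FP_m}{R^*}\ge\frac{(1-\alpha)\,n\ln(eh)}{eH}.$$

The right side tends to $n/(e\,d\ln b)$ as $q\to0$. We conclude again by Lemma 4 and (5). ∎

Theorems 1 and 2(a) prove (2). On the line, for $0<\gamma<1$ and $0<s<1$, they read

$$\frac2{\ln(1+\gamma)}\Big(\frac1s-1\Big)\le C_1(\gamma^2,s)\le1+\frac2{s\ln(1+\gamma)}.$$

They also exhibit a jump at the identity in high dimension. For $d\ge2$, Lemma 3 gives $C_1(I,d-1)\le2$. For every other positive definite $M\preceq I$, however close to $I$, Lemma 2 gives

$$C_1(M,d-1)\ge\frac{(2/\sqrt3)^d}{d(d-1)\ln2}.$$

## 3 Limits of the Classification Guarantees

We now show that Theorem 1 fails without the dimension assumption, and also without the averaging. To reach MLFP, the distributions have to defeat matrices chosen after seeing the sample. Singular matrices are allowed in this section.

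### 3.1 Noise-Free Counterexamples

**Lemma 5.** *For all $n\ge1$ and $\varepsilon\in(0,1]$, there are $n$ disjoint balls of equal radius in $B(0,1/2)$ with the following property. If $0\preceq M\preceq I$ and $\|I-M\|\ge\varepsilon$, then, apart from at most $d-1$ exceptional balls, for every $x$ in one of the balls, $B(x,\|x\|_M)$ meets none of the others.*

*Proof.* Choose unit vectors $v_1,\dots,v_n$, any $d$ of which are linearly independent. By compactness, there is $\delta\in(0,1]$ such that every unit vector $v$ satisfies $|\langle v,v_i\rangle|<\delta$ for at most $d-1$ indices. Put $\theta=\varepsilon\delta^2/4$ and $r=\theta^{n+1}/4$, and take the balls $B(\theta^iv_i,r)$. The $i$-th center is at distance at least $\theta^i(1-\theta)>2r$ from all the others.

Let $v$ be a top unit eigenvector of $I-M$, so that $M\preceq I-\varepsilon vv^T$. If $|\langle v,v_i\rangle|\ge\delta$, then $\|v_i\|_M\le\sqrt{1-\varepsilon\delta^2}\le1-2\theta$. For $x$ in ball $i$, this gives

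$$B(x,\|x\|_M)\subset B\big(\theta^iv_i,\ \theta^i(1-2\theta)+2r\big).$$

The latter ball avoids the others because $3r<\theta^{i+1}$. ∎

We use Lemma 5 as follows. Suppose that all negatives in a cell lie in children arranged as in the lemma, and that the query lies in a non-exceptional child. If this child contains fewer than $j$ negatives and the center of the cell carries at least $j$ positives, then the prediction is $+1$. Negatives outside the cell play no role, since $B(x,\|x\|_M)\subset B(0,1)$ in the coordinates of the lemma.

Given numbers $\varepsilon_m\in(0,1]$, call a sequence of sample-dependent matrices $0\preceq M_m\preceq I$ *$(\varepsilon_m)$-contracting* if $\mathbb P[\|I-M_m\|\ge\varepsilon_m]\to1$.

**Theorem 3.** *Let $d\ge1$ and $0<\alpha<1/2$.*

*(a) Let $\varepsilon_m\in(0,1]$ be any deterministic sequence, and let $k_m$ be odd integers with $k_m/m\to0$. There is a distribution with $\mathbb P[y=1]=\alpha$ and $R^*=0$ on which the false positive rate of the one-sided $k_m$-NN rule tends to 1, for every $(\varepsilon_m)$-contracting sequence.*

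*(b) Let $\varepsilon_m=\varepsilon\in(0,1]$ be constant. There is a distribution with $\mathbb P[y=1]=\alpha$, $R^*=0$ and $\dim\mathcal D_-\ge d$ on which the false positive rate has limit superior 1, for every fixed odd $k$ and every $(\varepsilon_m)$-contracting sequence.*

*In both cases, each of the points $\pm\mathbf e_1=(\pm1,0,\dots,0)$ carries $45\%$ of the positive class, and all remaining mass lies in $B(0,1/10)$.*

*Proof.* In both cases we build an atomless probability measure $\nu$ on a tree of cells with root $B(0,1/10)$, and set $\mathcal D_-=(1-\alpha)\nu$. The measure $\mathcal D_+$ has mass $0.45\alpha$ at each of $\pm\mathbf e_1$, and total mass $\alpha/10$ on centers of balls of the tree. Since $\mathcal D_+$ is purely atomic, $R^*=0$.

*Case (a).* We fix the masses before the geometry. The root has level 0. For $\ell\ge1$ and each $g\in\{1,\dots,2^\ell\}$, every cell of level $\ell-1$ has $2^g$ children of conditional probability $2^{-\ell-g}$.

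Let $2^{-Z_\ell}$ be the mass of the level-$\ell$ cell containing $x\sim\nu$. The increments $Z_\ell-Z_{\ell-1}$ are independent, and uniform on $\{\ell+1,\dots,\ell+2^\ell\}$. In particular, $Z_\ell\le\sigma_\ell:=\sum_{i=1}^\ell(i+2^i)$.

Put $\tau_m=\log_2(m/k_m)$, which tends to infinity. Let $\varepsilon^{(\ell)}$ be the minimum of $\varepsilon_m$ over the finite set $\{m:\tau_m<\sigma_\ell\}$, or 1 if this set is empty. Place the children of level $\ell$ inside their parent according to Lemma 5, with parameter $\varepsilon^{(\ell)}$. Give the center of each cell $u$ of level $\ell\ge0$ the $\mathcal D_+$-mass $(\alpha/20)2^{-\ell}\nu(u)$.

Let $m$ be large and let $\ell_m=\min\{\ell:\sigma_{\ell+1}>\tau_m\}$, so that $\ell_m\to\infty$. For a negative query, we discard two events.

- Some $i\ge\ell_m$ satisfies $|Z_i-\tau_m|\le2i$. Conditioning on $Z_{i-1}$ bounds the probability by $\sum_{i\ge\ell_m}(4i+1)2^{-i}$.
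- At some level $i>\ell_m$, the cell of the query is exceptional for $M_m$. At these levels $\varepsilon^{(i)}\le\varepsilon_m$. Given any sample with $\|I-M_m\|\ge\varepsilon_m$, the probability is therefore at most $(d-1)\sum_{i>\ell_m}2^{-i}$.

Both probabilities tend to 0. Fix a query outside the first event, and let $\ell$ be the last level with $Z_\ell\le\tau_m$. Then $\ell\ge\ell_m$, and so

$$Z_\ell<\tau_m-2\ell,\qquad Z_{\ell+1}>\tau_m+2\ell.$$

The number of positives at the center of the level-$\ell$ cell of the query is binomial, with mean at least $(\alpha/20)2^\ell k_m$. By Chebyshev's inequality, it is at least $k_m$ with probability $1-o(1)$. The number of negatives in its cell of level $\ell+1$ has mean at most $4^{-\ell}k_m$. By Markov's inequality, it is less than $k_m/2$ with probability $1-o(1)$. These estimates are uniform over such queries. Outside the second event, Lemma 5 then shows that the prediction is $+1$.

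*Case (b).* At stage $\ell\ge1$, replace each cell by a grid of $b_\ell^d$ balls. Then replace each grid ball by the $8^\ell$ balls of Lemma 5 with parameter $\varepsilon$. These are the cells of stage $\ell$. All masses are split equally.

Let $\rho_\ell$ and $\pi_\ell$ be the radius and the mass of a cell of stage $\ell$. The ratio $\Delta_\ell=\pi_\ell/\rho_\ell^d$ does not depend on the numbers $b_i$. We can therefore choose them successively so that

$$3^d\Delta_{\ell+1}\le\rho_\ell^{-1/\ell}.$$

For $\rho_{\ell+1}\le r<\rho_\ell$, a ball of radius $r$ meets at most $(3r/\rho_{\ell+1})^d$ cells of stage $\ell+1$, by a volume count. Its mass is thus at most $3^d\Delta_{\ell+1}r^d\le r^{d-1/\ell}$. Hence $\dim\nu\ge d$.

Give the center of each grid ball of stage $\ell$ the $\mathcal D_+$-mass $(\alpha/10)2^{-\ell}8^\ell\pi_\ell$. Take $m=\lceil2^{-\ell}/\pi_\ell\rceil$, which tends to infinity with $\ell$, and consider a negative query.

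- The center of its grid ball of stage $\ell$ carries a binomial number of positives, with mean at least $(\alpha/10)2^\ell$.
- Its cell of stage $\ell$ contains a training negative with probability at most $2^{-\ell}+\pi_\ell$.
- If $\|I-M_m\|\ge\varepsilon$, this cell is exceptional with probability at most $(d-1)8^{-\ell}$.

By Lemma 5, the prediction is $+1$ with probability tending to 1 as $\ell\to\infty$. ∎

### 3.2 Application to MLFP

It remains to locate the solution of (1).

**Lemma 6.** *Let $M_m$ solve (1) with parameter $\mu_m$.*

*(i) If all features satisfy $\|x\|\le K$, then $\|I-M_m\|_F\le K^2/(4\mu_m)$.*

*(ii) On the distributions of Theorem 3, $(M_m)$ is $(\varepsilon_m)$-contracting with $\varepsilon_m=\min\{1/2,\ \alpha^2/(120\mu_m)\}$.*

*Proof.* Counting the triplets, the objective equals

$$\omega\,(\text{mean of }\ell_{FN}+\text{mean of }\ell_{FP})+\mu_m\|M-I\|_F^2,\qquad\omega=\alpha_m^2(1-\alpha_m)^2\le1/16.$$

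(i) Passing from $I$ to $M_m$ does not decrease any $\ell_{FP}$, and decreases each $\ell_{FN}$ by at most $4K^2\|I-M_m\|_F$. Optimality gives $\mu_m\|I-M_m\|_F^2\le4K^2\omega\|I-M_m\|_F$.

(ii) With probability tending to 1, $\omega\ge\alpha^2/4$ and each of $\pm\mathbf e_1$ carries at least $40\%$ of the training positives. Suppose that this holds and that $\|I-M_m\|<1/2$. Then $M_m-t\,\mathbf e_1\mathbf e_1^T$ is feasible for small $t\ge0$.

A fraction at least $0.32$ of the $FN$ triplets have their two positives at the opposite points $\pm\mathbf e_1$. Their hinge argument is at least $4(M_m)_{11}-1.1^2>0$, so their loss decreases at rate 4 in $t$. The other $FN$ losses do not increase. Each $FP$ loss increases at rate at most $1.1^2$. The right derivative of the objective at $t=0$ is nonnegative, so

$$0\le\omega(-1.28+1.21)+2\mu_m\big(1-(M_m)_{11}\big).$$

Hence $\|I-M_m\|\ge0.035\,\omega/\mu_m\ge\alpha^2/(120\mu_m)$. ∎

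**Theorem 4.** *Let $d\ge1$ and $c\in[0,1]$, and consider the one-sided rule with the matrix learned by (1).*

*(a) Fix an odd $k$ and $\mu>K^2/4$, and put $\lambda=1-K^2/(4\mu)$. If $\|x\|\le K$ and $\dim\mathcal D_-\ge s\in(0,d]$, then $\overline R\le(1+\Gamma(\lambda I)/s)R^*$.*

*(b) For every fixed $\mu>0$ and $0<\alpha<1/2$, there is a distribution on the unit ball with $\mathbb P[y=1]=\alpha$, $R^*=0$ and $\dim\mathcal D_-\ge d$ on which the false positive rate has limit superior 1, for every fixed odd $k$.*

*(c) Let $0<\alpha<1/2$, and prescribe any deterministic sequences $\mu_m>0$ and odd $k_m=o(m)$. There is a distribution on the unit ball with $\mathbb P[y=1]=\alpha$ and $R^*=0$ on which the false positive rate tends to 1, while the error of the standard $k_m$-NN rule tends to 0.*

*Proof.* Part (a) follows from Lemma 6(i) and Theorem 1. For (b) and (c), apply Theorem 3 with the sequence $\varepsilon_m$ of Lemma 6(ii), which depends only on $\alpha$ and $\mu_m$.

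When $R^*=0$, we have $\eta\in\{0,1\}$ almost surely. By Markov's inequality, the error of the standard rule is then at most $\frac2{k_m}\sum_{i\le k_m}\mathbb E|\eta(x_{(i)})-\eta(x)|$. This tends to 0 by Proposition 1. ∎

In (c), $\mu_m$ may grow arbitrarily fast, so that the learned matrix converges to $I$ at any prescribed rate. No such strengthening of the stability of (1) yields a nontrivial distribution-free bound on the false positive rate.

In particular, the supplement of Viola et al. (2020) bounds the false positive risk by $1/\alpha$ times the triplet risk with $c=0$. This inequality cannot hold for the nearest neighbor rule. On the unit ball each hinge loss is at most 5, so the proposed bound is asymptotically at most $10\alpha(1-\alpha)^2$. For $\alpha<1/10$, this is smaller than the limit $1-\alpha$ of $FP_m$ in (c).

Our examples are worst-case constructions on fractal measures, and we make no claim about the behavior of MLFP on particular datasets. The additive gap in (2), and the exact leading constant for $k\ge3$, remain open.
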